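\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\XX{\mathbb X}\def\YY{\mathbb Y}\def\RR{\mathbb R}\def\BB{\mathbb B}
\def\cS{\mathcal S}\def\cV{\mathcal V}
\def\supp{\operatorname{supp}}\def\dv{\operatorname{div}}
\title{Products of eigenfunctions and the manifold hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Data spaces were introduced by Mhaskar to carry kernel based approximation beyond manifolds. His theory uses an assumption on products of eigenfunctions, whose validity in general was left open. We show that this assumption forces the space to be a manifold almost everywhere. If a compact data space satisfies it, then its dimension is an integer, and outside a closed set of smaller dimension it is a $C^\infty$ Riemannian manifold with a smooth density, on which the given functions are eigenfunctions of the weighted Laplacian. The main step is a reconstruction theorem which assumes no metric, curvature bound or local Euclidean structure: if a diffusion semigroup is polynomially ultracontractive and its smooth vectors form an algebra, then a dense open part of the state space is a smooth manifold, and the generator is a H\"ormander sum of squares there. We obtain spectral characterizations of closed Riemannian and sub-Riemannian manifolds.
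\end{abstract}

\section{Introduction}

Many methods of machine learning rest on the hypothesis that the data lie on a smooth manifold. The hypothesis may fail, and testing it is a problem in itself \cite{FMN}. The methods, however, often use only the eigenvalues $\lambda_k^2$ and eigenfunctions $\phi_k$ of an operator $L$. This suggests developing the theory of approximation from axioms on these objects, as was done in \cite{MM} and, for the \emph{data spaces} defined below, in \cite{Mh}.

One axiom of \cite{Mh} concerns multiplication. The \emph{product assumption} says that the product of two eigenfunctions of frequency less than $n$ has frequency less than $An$, up to an error smaller than every power of $1/n$. It is used there to construct the quadrature formulas behind the networks, and to characterize local smoothness. Mhaskar observes that he has neither a proof of it nor an example where it fails. A weaker condition is that the functions lying in the domain of every power of $L$ form an algebra. An algebra of test functions stable under $L$ and its semigroup is also a customary hypothesis in the calculus of Markov diffusion operators \cite{BGL}. Our purpose is to find out how far beyond manifolds these axioms reach.

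On closed smooth manifolds, products of eigenfunctions have been studied in detail \cite{BGT,GP,St,LSS,Wy}, and the product assumption holds. Recent papers \cite{SS,GS} deduce special geometry from the triple products $\int\phi_j\phi_k\phi_l$. All these works start with a smooth manifold. On the Sierpi\'nski gasket, the domain of the Laplacian is known not to be an algebra \cite{BST}.

The closest earlier result that produces a manifold from spectral axioms is Connes' reconstruction theorem \cite{Co}. It deals with Dirac operators, and among its axioms are orientability and finiteness, which supply a volume form and a vector bundle. Kontsevich and Soibelman \cite{KS} suggested, in connection with conformal field theory, that the spectrum of a commutative algebra with a second order operator should be a compactification of a Riemannian manifold. Adve \cite{Ad} has proved a converse theorem for the multiplication tables of hyperbolic surfaces, in the presence of an action of $PSL_2(\RR)$.

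Our results are the following.
\begin{itemize}
\item For a diffusion of finite spectral dimension, the algebra property alone produces a smooth manifold as a dense open subset, on which $L$ satisfies H\"ormander's bracket condition. This is a converse to the theorem of \cite{Ho}, with the manifold as part of the conclusion.
\item The product assumption forces $L$ to be elliptic on this manifold.
\item For a compact data space, the product assumption is the only hypothesis needed. Even the positivity of the heat kernel follows from it. The singular set has measure zero, and indeed smaller dimension.
\item The question in \cite{Mh} therefore has a negative answer. The assumption fails on every compact data space of non-integer dimension, on every closed sub-Riemannian manifold that is not Riemannian, and on a circle with a density that is nowhere $C^\infty$.
\end{itemize}

Section~\ref{sec:ex} contains examples, Section~\ref{sec:setup} the definitions, and Section~\ref{sec:main} the main results. After some calculus in Section~\ref{sec:prep}, we construct flows in Section~\ref{sec:flows}; this is the central step. Section~\ref{sec:data} treats data spaces, and Section~\ref{sec:proofs} completes the proofs. The appendix verifies the product assumption on weighted manifolds.

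The plan of obtaining charts by exponentiating derivations is taken from \cite{Co}. We also use Malliavin's integration by parts \cite{Ma}, Oleinik's energy method for degenerate equations \cite{OR}, the argument of Sussmann's orbit theorem \cite{Su}, the wave equation method of \cite{CGT}, and the simplest case of nilpotent approximation \cite{RS}.

\section{Motivating examples}\label{sec:ex}

The terms used here are defined in Section~\ref{sec:setup}.

\begin{example}
A closed connected Riemannian manifold with a smooth positive density $w$, and $Lu=-w^{-1}\dv(w\nabla u)$, is a data space satisfying the product assumption. So is $[0,\pi]^q$ with the cosine system. The latter example shows that a singular set of codimension one must be allowed.
\end{example}

\begin{example}\label{ex:heis}
A compact quotient of the three dimensional Heisenberg group, with its sub-Laplacian and Carnot--Carath\'eodory distance, is a data space with $q=4$ \cite{JS}. Its smooth vectors are the $C^\infty$ functions, and so form an algebra. By Theorem~\ref{th:ell}, the product assumption fails.
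\end{example}

\begin{example}
On the circle let $Lu=-(wu')'/w$, where $w>0$ is of class $C^k$, $k\ge1$, but is not $C^\infty$ on any arc. This is a data space with $q=1$. If the product assumption held, Theorem~\ref{th:data} would give an eigenfunction $\phi$ and an arc on which $(\phi')^2$ and $w/|\phi'|$ are smooth positive functions of $\phi$. Then $\phi$ and $w$ would be smooth on that arc. So the assumption fails.
\end{example}

\begin{example}\label{ex:disc}
For the Neumann Laplacian on the unit disc the smooth vectors do not form an algebra. Otherwise $|\nabla u|^2=uLu-L(u^2)/2$ would satisfy the Neumann condition for each eigenfunction $u$, whereas its normal derivative is $-2(\partial_\theta u)^2$. Thus smoothness almost everywhere is not sufficient.
\end{example}

\section{The set-up and definitions}\label{sec:setup}

\subsection{Diffusion spaces}

Let $\XX$ be a locally compact separable metrizable space, $\mu$ a Radon measure with full support, and $L\ge0$ a self-adjoint operator on the real space $L^2(\mu)$. We complexify when convenient. Let $S_n$ be the spectral projection of $\sqrt L$ for $[0,n)$, let $\Pi_n$ be its range, and let $P_t=e^{-tL}$. The space of \textbf{smooth vectors} $\cS=\bigcap_k\operatorname{dom}L^k$ is a Fr\'echet space with the norms $\|u\|_{(k)}=\|(1+L)^{k/2}u\|_2$.

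\begin{definition}
We call $(\XX,\mu,L)$ a \textbf{spectral space} of exponent $q$ if $\bigcup_n\Pi_n$ is a dense subspace of $C_0(\XX)$ and
\begin{equation}\label{nik}
\|P\|_\infty\le cn^{q/2}\|P\|_2,\qquad P\in\Pi_n,\ n\ge1.
\end{equation}
It has the \textbf{product property} if there is $A\ge1$ such that for every $s>0$,
\begin{equation}\label{prod}
\|(1-S_{An})(PQ)\|_2\le c(s)n^{-s}\|P\|_2\|Q\|_2,\qquad P,Q\in\Pi_n,\ n\ge1.
\end{equation}
\end{definition}

Condition \eqref{nik} is polynomial ultracontractivity: it is equivalent to $\|P_tu\|_\infty\le ct^{-q/4}\|u\|_2$ for $0<t\le1$. A dyadic decomposition shows that $\cS\subset C_0(\XX)$ and
\begin{equation}\label{sob}
\|u\|_\infty\le cn^{q/2}\big(\|u\|_2+n^{-2k}\|L^ku\|_2\big),\qquad n\ge1,\ 4k>q.
\end{equation}

\begin{definition}\label{def:diff}
A spectral space is a \textbf{multiplicative diffusion space} if the following hold.
\begin{enumerate}
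\item (Markov property) $0\le u\le1$ implies $0\le P_tu\le1$.
\item (Algebra property) $uv\in\cS$ whenever $u,v\in\cS$.
\item (Leibniz rule) The form $\Gamma(u,v)=\frac12\big(uLv+vLu-L(uv)\big)$ satisfies
\begin{equation}\label{leib}
\Gamma(uv,w)=u\Gamma(v,w)+v\Gamma(u,w),\qquad u,v,w\in\cS.
\end{equation}
\end{enumerate}
\end{definition}

\begin{rem}
Suppose that $L$ is the generator of a strongly local regular Dirichlet form. Then the first condition holds. The third follows from the second, because $\Gamma$ is then the density of the energy measure, which obeys the Leibniz rule \cite[Section~3.2]{FOT}. For such a spectral space the algebra property is thus the only requirement.
\end{rem}

We write $\Gamma(u)=\Gamma(u,u)$, and denote by $\nabla f$ the derivation $u\mapsto\Gamma(f,u)$ of $\cS$.

\begin{definition}
For $x\in\XX$, let $r(x)$ be the dimension of the space of functionals $u\mapsto\Gamma(f,u)(x)$, $f\in\cS$. Let $m(x)$ be the dimension of the span of the functionals $u\mapsto(Yu)(x)$, where $Y$ runs over the gradients and all their iterated commutators. The \textbf{regular set} $\Omega$ consists of the points near which both $r$ and $m$ are constant.
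\end{definition}

\subsection{Data spaces}

We recall \cite[Definitions~3.2, 3.3]{Mh} in the compact case. Let $(\XX,\rho)$ be a compact connected metric space with a probability measure $\mu$. Let $0=\lambda_0\le\lambda_1\le\cdots$ tend to infinity, and let $\phi_0\equiv1,\phi_1,\dots$ be orthonormal continuous functions whose span is dense in $C(\XX)$. These form a \textbf{compact data space} of dimension $q\ge1$ if $\mu(\BB(x,R))\le cR^q$ for all balls, and the kernel $K_t(x,y)=\sum_ke^{-\lambda_k^2t}\phi_k(x)\phi_k(y)$ satisfies
\begin{equation}\label{gauss}
|K_t(x,y)|\le ct^{-q/2}\exp(-c_1\rho(x,y)^2/t),\qquad 0<t\le1.
\end{equation}
(In \cite{Mh} metric spheres are also required to be null. We do not need this.) The kernel is not assumed to be positive.

Define $L\phi_k=\lambda_k^2\phi_k$. Taking $x=y$ in \eqref{gauss} gives $\sum_{\lambda_k<n}\phi_k(x)^2\le cn^q$, and hence \eqref{nik} and $\dim\Pi_n\le cn^q$. The function $K_t(x,\cdot)$ has integral $1$, and the integral of its absolute value outside $\BB(x,R\sqrt t)$ is at most $1/2$ for a large fixed $R$. By \eqref{gauss} and the Schwarz inequality, it follows that
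\begin{equation}\label{lower}
\mu(\BB(x,\sqrt t))\ge ct^{q/2},\qquad K_t(x,x)\ge ct^{-q/2},\qquad0<t\le1.
\end{equation}
So a compact data space is a spectral space of exponent $q$. We will use the localization estimate \cite[Proposition~3.2]{Mh}, due to \cite{MM}: for even $H\in C_c^\infty(\RR)$, the kernel of $H(\sqrt L/n)$ satisfies
\begin{equation}\label{loc}
|\Phi_n(H;x,y)|\le c(H,s)\,n^q(1+n\rho(x,y))^{-s},\qquad n\ge1,\ s>0.
\end{equation}

The \textbf{product assumption} states that, for some $A\ge1$, the uniform distance from $\phi_j\phi_k$ to $\Pi_{An}$ is $O(n^{-s})$ for every $s$, uniformly for $\lambda_j,\lambda_k<n$. By \eqref{nik} and the bound on $\dim\Pi_n$, this is equivalent to \eqref{prod}.

\medskip
\noindent\textbf{Constants.} The letters $c,c_1,\dots$ stand for positive constants that depend on the objects fixed in the discussion and may change from one occurrence to the next.

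\section{Main results}\label{sec:main}

The first theorem constructs the manifold.

\begin{theorem}\label{th:rec}
Let $(\XX,\mu,L)$ be a multiplicative diffusion space of exponent $q$. Then $\Omega$ is open and dense, and each of its components is a $C^\infty$ manifold without boundary, of dimension $m\le q$, with the following properties.
\begin{enumerate}
\item[(a)] The elements of $\cS$ are smooth on $\Omega$, and $C_c^\infty(\Omega)\subset\cS$.
\item[(b)] The measure $\mu$ has a smooth positive density in each chart.
\item[(c)] Locally, $L=\sum_{a=1}^rX_a^*X_a$, where $X_1,\dots,X_r$ are pointwise independent smooth vector fields which, with their iterated commutators, span every tangent space.
\end{enumerate}
\end{theorem}

We call an operator as in (c) a \emph{sub-Laplacian}. The second theorem shows what is gained by bounding the frequency of a product.

\begin{theorem}\label{th:ell}
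If, in addition, the product property holds, then $r=m$ on $\Omega$. Thus $\Omega$ carries a smooth Riemannian metric $g$ and a smooth function $w>0$ such that $d\mu=w\,d\mathrm{vol}_g$ and $Lu=-w^{-1}\dv_g(w\nabla_gu)$.
\end{theorem}

For data spaces, none of the conditions of Definition~\ref{def:diff} has to be assumed, and the singular set is small.

\begin{theorem}\label{th:data}
Let $\XX$ be a compact data space of dimension $q$ that satisfies the product assumption. Then it is a multiplicative diffusion space, $q$ is an integer, and $\Omega=\{x:r(x)=q\}$ is a smooth Riemannian manifold of dimension $q$. On $\Omega$ the measure $\mu$ has a smooth positive density, and the $\phi_k$ are eigenfunctions of the weighted Laplacian, with eigenvalues $\lambda_k^2$. The closed set $\XX\setminus\Omega$ has Hausdorff dimension less than $q$, and $\mu(\Omega)=1$.
\end{theorem}

\begin{cor}\label{cor}
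Let $(\XX,\mu,L)$ be a compact connected spectral space.
\begin{enumerate}
\item[(a)] It is a closed smooth manifold with a smooth positive density and a sub-Laplacian if and only if it is a multiplicative diffusion space on which $r$ and $m$ are constant.
\item[(b)] It is a closed Riemannian manifold with a smooth weighted Laplacian if and only if it is a multiplicative diffusion space with the product property on which $r$ is constant.
\end{enumerate}
\end{cor}

\begin{rem}
In the compact case, the results of \cite{Mh} that use the product assumption, such as its Theorems~4.3 and~6.1, are therefore statements about spaces that satisfy the manifold hypothesis almost everywhere. Theorem~\ref{th:rec} shows that, for diffusions, weakening the assumption to the algebra property adds only sub-Riemannian geometry on a dense open set.
\end{rem}

\begin{rem}
We do not classify the singularities that can occur; Example~\ref{ex:disc} shows that they are restricted. We also do not prove that $\mu(\XX\setminus\Omega)=0$ in the generality of Theorem~\ref{th:rec}. The version of the product assumption that \cite{Mh} uses on non-compact spaces contains a factor $\phi_0$, and is not treated here.
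\end{rem}

\section{Preparatory results}\label{sec:prep}

\begin{lemma}\label{lem:alg}
In a spectral space with the product property, $\cS$ is an algebra. Whenever $\cS$ is an algebra, multiplication is continuous on it.
\end{lemma}

\begin{proof}
For $u,v\in\cS$, we have $\|(1-S_{An})(uv)\|_2\le\|uv-S_nu\,S_nv\|_2+c(s)n^{-s}\|u\|_2\|v\|_2$, which is $O(n^{-s})$ for every $s$. So $uv\in\cS$. Multiplication is separately continuous by the closed graph theorem, and hence jointly continuous.
\end{proof}

In the rest of this section and in Section~\ref{sec:flows}, $\XX$ is a multiplicative diffusion space. We first set up the calculus.

\emph{Positivity.} The function $\Gamma(u)$ is the limit as $t\to0$ of $(P_t(u^2)-2uP_tu+u^2)/(2t)$. This expression is non-negative, and its integral is at most $\langle u-P_tu,u\rangle/t$. Hence
\begin{equation}\label{pos}
\Gamma(u)\ge0,\qquad\int\Gamma(u)\,d\mu\le\langle Lu,u\rangle.
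\end{equation}

\emph{Composition.} Let $a\in\cS$, $F\in\cS^p$, and let $G$ be a polynomial. The Leibniz rule gives the chain rule, and by induction
\begin{equation}\label{chain}
L^k\big(a\,G(F)\big)=\sum_{|\alpha|\le2k}a_{k,\alpha}\,(\partial^\alpha G)(F).
\end{equation}
Here the $a_{k,\alpha}\in\cS$ are supported in $\supp a$, do not depend on $G$, and stay bounded when $a$ and $F$ stay bounded in $\cS$. Approximating by polynomials in $C^{2k}$, we find that $aG(F)\in\cS$ for all smooth $G$, and that the chain rule and \eqref{chain} persist. If $G(0)=0$, we write $G(y)=\sum y_iG_i(y)$ to get $G(F)\in\cS$. Since $\cS$ is dense in $C_0(\XX)$, it follows that $\cS$ contains \emph{cutoffs}: functions $0\le\chi\le1$, equal to $1$ near a given compact set, with compact support in a given neighborhood of that set.

\emph{Locality.} If $u$ vanishes near $x$, take a cutoff with $\chi(x)=1$ and $\chi u=0$. Expanding $\Gamma(\chi u,v)$ and $L(\chi u)$ gives $\Gamma(u,v)(x)=Lu(x)=0$. For open $U$, let $\cS_c(U)$ be the set of elements of $\cS$ with compact support in $U$, and let $\cS(U)$ be the algebra of functions $f$ on $U$ with $f\cS_c(U)\subset\cS$. By locality, $L$ and $\Gamma$ act on $\cS(U)$. The Leibniz rule gives $\Gamma(1,\cdot)=0$, and so $L1=2\Gamma(1,1)=0$. Therefore $\int Lu\,d\mu=0$ for $u\in\cS_c(U)$, and
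\[
\int\Gamma(u,v)\,d\mu=\int u\,Lv\,d\mu,\qquad u\in\cS_c(U),\ v\in\cS(U).
\]

\emph{Vector fields.} Let $\cV(U)$ be the $\cS(U)$-module spanned by the gradients and their iterated commutators, and let $\cV_c(U)$ consist of its compactly supported elements. The module is closed under commutators. Each $Y\in\cV(U)$ has a formal adjoint $Y^*=-Y-\dv Y$ with $\dv Y\in\cS(U)$. Indeed, $\dv\nabla f=-Lf$, $\dv(aY)=a\dv Y+Ya$, and $\dv[Y,Z]=Y\dv Z-Z\dv Y$.

\begin{lemma}\label{lem:rank}
Suppose that $m(x)\ge p$. There are a neighborhood $U$ of $x$, a map $F=(f_1,\dots,f_p)\in\cS^p$, and fields $\partial_1,\dots,\partial_p\in\cV(U)$ with $\partial_if_j=\delta_{ij}$. For $a\in\cS_c(U)$, the image of $a\mu$ under $F$ has a $C_c^\infty$ density. Moreover $p\le q$.
\end{lemma}

\begin{proof}
Choose fields $Y_i$ and functions $f_j$ such that $(Y_if_j)$ is invertible at $x$, and multiply by the inverse matrix to obtain the $\partial_i$. Repeated integration by parts with the $\partial_i$ shows that $\int ae^{i\xi\cdot F}d\mu$ decreases rapidly in $\xi$. This gives the smooth density.

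Now let $a(x)=1$, let $G\in C_c^\infty(\RR^p)$ satisfy $G(0)=1$, and put $u_n=aG(n(F-F(x)))$. Applying the previous assertion to a cutoff equal to $1$ on $\supp a$, we get $\mu(\supp u_n)\le cn^{-p}$. By \eqref{chain}, $\|L^ku_n\|_2\le cn^{2k-p/2}$. Then \eqref{sob} gives $1=u_n(x)\le cn^{(q-p)/2}$ for all $n$.
\end{proof}

The functions $r\le m\le q$ are integer valued and lower semicontinuous. Hence $\Omega$ is open and dense.

\begin{lemma}\label{lem:off}
Let $K$ be compact, and let $\chi_0$ be a cutoff equal to $1$ near $K$. For $v\in\cS$ supported in $K$,
\[
\|(1-\chi_0)P_tv\|_{(k)}\le c(k)\|v\|_{(-1)},\qquad0\le t\le1,\ k\ge0.
\]
\end{lemma}

\begin{proof}
Take a small multiple $\psi$ of a cutoff, supported where $\chi_0=1$, such that $\Gamma(\psi)\le1$ and $\psi=2\delta>0$ on $K$. Let $\theta$ be smooth and non-decreasing, zero on $(-\infty,0]$ and positive elsewhere. Let $w(s)=\cos(s\sqrt L)w_0$, where $w_0\in\cS$ vanishes near $\supp\psi$. For $s\ge0$, integration by parts gives
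\[
\frac d{ds}\int\theta(\psi-s)\big(\dot w^2+\Gamma(w)\big)d\mu=-\int\theta'(\psi-s)\big(\dot w^2+\Gamma(w)+2\dot w\,\Gamma(\psi,w)\big)d\mu\le0.
\]
The integral on the left vanishes at $s=0$. So $w(s)=0$ on $K$ for $|s|\le\delta$. By duality, $\cos(s\sqrt L)v$ is supported in $\supp\psi$ for these $s$.

Write $P_t=\int\gamma_t(s)\cos(s\sqrt L)\,ds$, where $\gamma_t(s)=(4\pi t)^{-1/2}e^{-s^2/4t}$. Let $\beta\in C_c^\infty(-\delta,\delta)$ be even and equal to $1$ near $0$, and let $G_t$ be the Fourier transform of $(1-\beta)\gamma_t$. Then $(1-\chi_0)P_tv=(1-\chi_0)G_t(\sqrt L)v$. The functions $G_t$, $0<t\le1$, form a bounded set of Schwartz functions, and multiplication by $\chi_0$ is continuous on $\cS$.
\end{proof}

The last lemma is a form of the principle of non-stationary phase.

\begin{lemma}\label{lem:wkb}
Let $a$ and $\theta$ range over bounded subsets of $\cS$, with $\theta$ real and $a$ supported in a fixed compact set $K$. Let $n,\lambda\ge0$ and $\Lambda=1+n^2+\lambda$. If $|n^2\Gamma(\theta)-\lambda|\ge c\Lambda$ on $K$, then for every $s$,
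\[
\|1_{[\lambda,\lambda+1)}(L)(ae^{in\theta})\|_2\le c(s)\Lambda^{-s}.
\]
\end{lemma}

\begin{proof}
Put $b=\Lambda a/(n^2\Gamma(\theta)-\lambda)$. By the chain rule, $(L-\lambda)(be^{in\theta})=(\Lambda a+\Lambda^{1/2}b')e^{in\theta}$, where $b$ and $b'$ are supported in $K$ and range over a bounded subset of $\cS$. With $E=1_{[\lambda,\lambda+1)}(L)$, this gives
\[
\|E(ae^{in\theta})\|_2\le\Lambda^{-1}\|E(be^{in\theta})\|_2+\Lambda^{-1/2}\|E(b'e^{in\theta})\|_2.
\]
Now iterate.
\end{proof}

\section{Flows}\label{sec:flows}

Fix $x_0\in\Omega$. Choose a neighborhood $U$ on which $r$ and $m$ are constant and Lemma~\ref{lem:rank} applies with $p=m$. Every $Y\in\cV(U)$ then equals $\sum_i(Yf_i)\partial_i$. In particular, the $\partial_i$ commute. After shrinking $U$, the Gram--Schmidt process applied to $r$ gradients gives $X_1,\dots,X_r\in\cV(U)$ with $\Gamma(u,v)=\sum_aX_au\,X_av$. Hence, on $U$,
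\begin{equation}\label{form}
L=\sum_aX_a^*X_a=-\sum_{i,j}g^{ij}\partial_i\partial_j-\sum_jb^j\partial_j,
\end{equation}
where the coefficients lie in $\cS(U)$ and $(g^{ij})=(\Gamma(f_i,f_j))$ is positive semidefinite.

At this stage we know neither that $F$ is injective nor that these coefficients are functions of $F$. Still, the operators $\sum_{|\alpha|\le j}a_\alpha\partial^\alpha$ with $a_\alpha\in\cS(U)$, which we call operators of order $j$, obey the usual rules for products, adjoints and commutators. For $v\in\cS_c(U)$ put
\[
\|v\|_{W^j}^2=\sum_{|\alpha|\le j}\|\partial^\alpha v\|_2^2.
\]
Let $K\subset U$ be compact, and let $\cS_K$ be the space of elements of $\cS$ supported in $K$. These norms are continuous on $\cS_K$, and $\|v\|_{(2k)}\le c\|v\|_{W^{2k}}$ there by \eqref{form}. So they define the topology of $\cS_K$.

\begin{lemma}\label{lem:energy}
For $Y\in\cV_c(U)$, $0\le\epsilon\le1$ and $v\in\cS_K$, we have $\langle(Y-\epsilon L)v,v\rangle_{W^j}\le c\|v\|_{W^j}^2$, with $c$ independent of $\epsilon$ and $v$.
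\end{lemma}

\begin{proof}
Let $|\alpha|\le j$. The operator $[\partial^\alpha,Y]$ has order $j$, and $Y+Y^*$ has order zero. This takes care of $Y$. Next,
\[
[\partial^\alpha,X_a^*X_a]=X_a^*[\partial^\alpha,X_a]+[\partial^\alpha,X_a^*]X_a=X_a^*D_a+D_a',
\]
with $D_a,D_a'$ of order $j$. Therefore
\[
\langle\partial^\alpha Lv,\partial^\alpha v\rangle\ge\sum_a\Big(\|X_a\partial^\alpha v\|_2^2-c\|v\|_{W^j}\|X_a\partial^\alpha v\|_2\Big)-c\|v\|_{W^j}^2\ge-c_1\|v\|_{W^j}^2.\qedhere
\]
\end{proof}

Call $Y\in\cV_c(U)$ \textbf{complete} if the equation $\dot u=Yu$ has a solution in $C^1(\RR;\cS)$ for every initial value in $\cS$. The only evolution on $\cS$ available to us is the one given by $L$. We produce a small diffusion with drift $\nabla f$ from it by a change of gauge, and then let the diffusion vanish.

\begin{prop}\label{prop:flow}
For every $f\in\cS_c(U)$, the field $Y=\nabla f$ is complete.
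\end{prop}

\begin{proof}
Let $K=\supp f$. Choose cutoffs $\chi_0,\chi\in\cS_c(U)$ with $\chi_0=1$ near $K$ and $\chi=1$ near $\supp\chi_0$. By locality, $[L,\chi]=[L,\chi](1-\chi_0)$.

\emph{Step 1: a bound for the heat flow.} For $v\in\cS_K$, the function $\chi P_tv$ satisfies $(\partial_t+L)(\chi P_tv)=[L,\chi]P_tv$. By Lemma~\ref{lem:off}, every $W^j$ norm of the right side is at most $c\|v\|_2$. Lemma~\ref{lem:energy}, used on $\supp\chi$, and Gronwall's inequality give
\begin{equation}\label{heatW}
\|\chi P_tv\|_{W^j}\le c(j)\|v\|_{W^j},\qquad0\le t\le1.
\end{equation}

\emph{Step 2: adding a potential.} Let $V\in\cS_K$ and $w_0\in\cS$. Consider the Volterra equation
\[
z(t)=VP_tw_0+\int_0^tVP_{t-s}z(s)\,ds
\]
in $C([0,1];\cS_K)$. By \eqref{heatW}, the $k$-th term of its Neumann series has $W^j$ norm at most $c(j)^{k+1}/k!$. So the series converges in $C([0,1];\cS_K)$. The function $w(t)=P_tw_0+\int_0^tP_{t-s}z(s)\,ds$ lies in $C^1([0,1];\cS)$ and solves $\dot w=-Lw+Vw$.

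\emph{Step 3: adding a drift.} Let $u_0\in\cS$ and $0<\epsilon\le1$. Put $h=e^{f/2\epsilon}$ and $V=(Lh)/h\in\cS_K$. For $u\in\cS$,
\[
(L-V)(hu)=h\,(Lu-\epsilon^{-1}Yu).
\]
Take $w$ from Step 2 with $w_0=hu_0$. Then $u_\epsilon(t)=w(\epsilon t)/h$ lies in $C^1([0,1];\cS)$ and solves
\[
\dot u_\epsilon=Yu_\epsilon-\epsilon Lu_\epsilon,\qquad u_\epsilon(0)=u_0.
\]

\emph{Step 4: removing the diffusion.} All bounds in this step are uniform in $\epsilon$ and $t\in[0,1]$. Since $Y+Y^*$ is bounded and $L\ge0$, the norms $\|u_\epsilon\|_2$ are bounded. By \eqref{pos} and duality, $Yu_\epsilon$ is bounded in $\|\cdot\|_{(-1)}$; it is also supported in $K$. Duhamel's formula
\[
u_\epsilon(t)=P_{\epsilon t}u_0+\int_0^tP_{\epsilon(t-s)}Yu_\epsilon(s)\,ds
\]
and Lemma~\ref{lem:off} show that $(1-\chi_0)u_\epsilon$ is bounded in $\cS$. Now
\[
\partial_t(\chi u_\epsilon)=(Y-\epsilon L)(\chi u_\epsilon)+\epsilon[L,\chi](1-\chi_0)u_\epsilon.
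\]
By Lemma~\ref{lem:energy}, $\chi u_\epsilon$ is bounded in every $W^j$. Thus $u_\epsilon$ is bounded in $\cS$.

It follows that $v=u_\epsilon-u_{\epsilon'}$ satisfies $\|\dot v-Yv\|_2\le c(\epsilon+\epsilon')$, and so $\|v\|_2\le c(\epsilon+\epsilon')$. By interpolation between the norms $\|\cdot\|_{(k)}$, the $u_\epsilon$ converge in $C([0,1];\cS)$ as $\epsilon\to0$. The limit solves $\dot u=Yu$. We iterate in time, and replace $f$ by $-f$ for negative times.
\end{proof}

\begin{prop}\label{prop:group}
Let $Y\in\cV_c(U)$ be complete, and denote the solution by $e^{tY}u$.
\begin{enumerate}
\item[(a)] There is a continuous flow $\Theta_t$ on $\XX$, preserving $U$, with $e^{tY}u=u\circ\Theta_t$.
\item[(b)] If a continuous curve satisfies $\frac d{dt}u(\gamma(t))=(Yu)(\gamma(t))$ for all $u\in\cS$, then $\gamma(t)=\Theta_t(\gamma(0))$.
\item[(c)] If $Z\in\cV_c(U)$, then $e^{-tY}Ze^{tY}\in\cV_c(U)$, and this field is complete if $Z$ is.
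\end{enumerate}
Moreover, at each point of $U$ there are $m$ complete fields whose values are linearly independent.
\end{prop}

\begin{proof}
(a) Solutions satisfy $\|u(t)\|_2\le e^{c|t|}\|u(0)\|_2$, so they are unique. Hence $e^{tY}$ is a group of algebra automorphisms of $\cS$. The map $(t,u)\mapsto e^{tY}u$ is continuous, by the closed graph and Banach--Steinhaus theorems. Since $\|u\|_\infty=\lim_k\|u^k\|_2^{1/k}$, the group preserves the uniform norm. It therefore extends to a strongly continuous group of automorphisms of $C_0(\XX)$, which comes from a flow. This flow fixes every point outside the support of $Y$.

(b) The derivative of $(e^{-tY}u)(\gamma(t))$ is zero.

(c) Write $Y=\sum_ky^k\partial_k$ and $Z_i(t)=e^{-tY}\partial_ie^{tY}$. Then
\[
\frac d{dt}Z_i(t)u=\sum_k\big((\partial_iy^k)\circ\Theta_{-t}\big)\,Z_k(t)u.
\]
At a fixed point $x$ this is a linear system of ordinary differential equations whose coefficients do not depend on $u$. So $Z_i(t)u(x)=\sum_kM_{ik}(t,x)\,\partial_ku(x)$. Taking $u=f_k$ shows that $M_{ik}(t,\cdot)\in\cS(U)$. This proves the first assertion. The conjugate of a complete field generates the conjugate group.

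Finally, each iterated commutator of compactly supported gradients is a mixed derivative, at zero, of a family of iterated conjugates of a gradient. These conjugates are complete, by (c) and Proposition~\ref{prop:flow}. So the values of complete fields at a point span the whole $m$-dimensional space.
\end{proof}

\section{Data spaces as diffusion spaces}\label{sec:data}

Throughout this section, $\XX$ is a compact data space satisfying the product assumption.

\begin{prop}\label{prop:diff}
The space $\XX$ is a multiplicative diffusion space.
\end{prop}

\begin{proof}
The algebra property is Lemma~\ref{lem:alg}.

\emph{Step 1: $L$ has finite order.} Let $E_n(u)$ be the uniform distance from $u$ to $\Pi_n$. The norms $|u|_s=\|u\|_\infty+\sup_{n\ge1}n^sE_n(u)$ define $\cS$ and its topology. Multiplying best approximations and using the product assumption, we obtain
\[
|uv|_s\le c(s)\big(\|u\|_\infty|v|_s+|u|_s\|v\|_\infty\big).
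\]
For real $F\in\cS^p$, the exponential series therefore converges in $\cS$, and $|e^{2i\xi\cdot F}|_s\le2c(s)|e^{i\xi\cdot F}|_s$. Hence
\[
|e^{i\xi\cdot F}|_s\le c(F,s)(1+|\xi|)^{N(s)},
\]
with $N(s)$ independent of $F$ and $p$. By Fourier inversion, $G\mapsto G(F)$ is continuous from $C^\infty(\RR^p)$ to $\cS$.

If $u\in\cS$ vanishes near $x$, then $Lu(x)=-\lim_{t\to0}P_tu(x)/t=0$ by \eqref{gauss}. So the distribution $G\mapsto L(G(F))(x)$ is supported at $F(x)$. Testing it on exponentials shows that its order is bounded independently of $F$ and $x$. Write $\delta_fT=Tf-fT$. Since
\[
(\delta_{f_1}\cdots\delta_{f_k}L)u(x)=L\Big(u\prod_i(f_i-f_i(x))\Big)(x),
\]
there is a least $N\ge0$ such that all such commutators with $k=N+1$ vanish.

\emph{Step 2: $N\le2$.} Suppose that $N\ge3$. By polarization, there is $f\in\cS$ for which $\delta_f^NL$ is multiplication by a function $\sigma\ne0$ in $\cS$. For real $\tau$, put $u=e^{i\tau f}$ and $v=\sigma e^{i\tau f}$. For real $\psi\in C(\XX)$ define
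\[
Q_\psi(\tau)=\langle\psi u,Lv\rangle-\langle Lu,\psi v\rangle.
\]
We have $e^{-i\tau f}Le^{i\tau f}=\sum_{k\le N}(i\tau)^k\delta_f^kL/k!$. So $Q_\psi$ is a polynomial whose coefficients depend continuously on $\psi\in C(\XX)$. For $\psi=f$, the coefficient of $\tau^{N-1}$ is $i^{N-1}\|\sigma\|_2^2/(N-1)!\ne0$.

Now let $\psi$ be Lipschitz with respect to $\rho$. A smooth dyadic decomposition gives $L=\sum_{j\ge0}4^jA_jB_j$ on $\cS$. Here $A_j,B_j$ are even, smooth, compactly supported functions of $2^{-j}\sqrt L$; for $j\ge1$ these functions are independent of $j$ and vanish near $0$. By \eqref{loc} and Schur's test, the commutators of $A_j$ and $B_j$ with $\psi$ have norm at most $c2^{-j}$ on $L^2$. Since $[A_jB_j,\psi]=A_j[B_j,\psi]+[A_j,\psi]B_j$, we get, for $\tau\ge1$,
\[
|Q_\psi(\tau)|\le c\sum_j2^j\big(\|A_jv\|_2+\|B_ju\|_2\big)\le c\sum_j2^j\min(1,4^{-j}\tau^N)\le c\tau^{N/2}.
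\]
As $N-1>N/2$, the coefficient of $\tau^{N-1}$ vanishes for all Lipschitz $\psi$. These are dense in $C(\XX)$, which gives a contradiction. Thus $N\le2$. Since $L1=0$, the identity $(\delta_u\delta_v\delta_wL)1=0$ for $u,v,w\in\cS$ is exactly \eqref{leib}.

\emph{Step 3: the Markov property.} For real $a,f\in\cS$,
\[
0\le\langle L(ae^{i\tau f}),ae^{i\tau f}\rangle=\tau^2\int a^2\Gamma(f)\,d\mu+O(\tau).
\]
Hence $\Gamma(f)\ge0$. Also $\langle Lu,u\rangle=\int\Gamma(u)\,d\mu$, because $L1=0$. By the chain rule this form does not increase when $u$ is replaced by $G(u)$ with $G$ smooth and $|G'|\le1$. Since $\cS$ is a core, the closure of the form is a Dirichlet form, and $P_t$ is Markov \cite[Theorems~3.1.1, 1.4.1]{FOT}.
\end{proof}

\begin{prop}\label{prop:metric}
There is a metric $d\ge\rho$, defining the same topology, for which $\XX$ is again a data space of dimension $q$ and
\begin{equation}\label{bern}
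|P(x)-P(y)|\le cn\,d(x,y)\|P\|_\infty,\qquad P\in\Pi_n,\ n\ge1.
\end{equation}
\end{prop}

\begin{proof}
Put $d(x,y)=\rho(x,y)+\sup\{|f(x)-f(y)|:f\in\cS,\ \Gamma(f)\le1\}$. By \eqref{loc}, $\|LP\|_\infty\le cn^2\|P\|_\infty$ for $P\in\Pi_n$. Using \eqref{prod} at all the scales $2^jn$, we get $\|L(P^2)\|_\infty\le cn^2\|P\|_\infty^2$. So $\Gamma(P)\le cn^2\|P\|_\infty^2$, which gives \eqref{bern}.

We use Davies' estimate in the form of \cite[Theorems~2.1, 3.25]{CKS}. For a diffusion with $K_t(x,x)\le ct^{-q/2}$ for $t\le1$, it gives
\[
K_t(x,y)\le c_1t^{-q/2}\exp\big(-|\psi(x)-\psi(y)|+2t\|\Gamma(\psi)\|_\infty\big),\qquad\psi\in\cS,\ t\le1.
\]
Optimizing over $\psi$ and taking the geometric mean with \eqref{gauss} proves \eqref{gauss} for $d$. The balls of $d$ are contained in those of $\rho$, so the bound on their measure persists. By \eqref{lower} and continuity, $K_t(x,y)\ge ct^{-q/2}$ for $y$ in a $\rho$-neighborhood of $x$. Hence $d(x,y)\le c\sqrt t$ there. So the topologies agree, and $d$ is finite because $\XX$ is connected.
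\end{proof}

\section{Proofs of the results in Section~\ref{sec:main}}\label{sec:proofs}

\noindent\textsc{Proof of Theorem~\ref{th:rec}.}
We have seen that $\Omega$ is open and dense and that $m\le q$. We keep the notation of Section~\ref{sec:flows}, and put $y_0=F(x_0)$. If $B\subset\RR^m$ is an open ball, a \emph{leaf} over $B$ is a continuous map $\sigma:B\to U$ such that $F\circ\sigma$ is the identity and, for all $u\in\cS$, the function $u\circ\sigma$ is smooth with
\begin{equation}\label{leaf}
\frac{\partial}{\partial y_j}(u\circ\sigma)=(\partial_ju)\circ\sigma.
\end{equation}
When $m=0$, a leaf is a point.

\emph{Step 1: leaves exist.} Take complete fields $Y_1,\dots,Y_m$ that are independent at $x_0$, with flows $\Theta^1,\dots,\Theta^m$. Let $\Psi(s,x)=\Theta^1_{s_1}\cdots\Theta^m_{s_m}(x)$. For $u\in\cS$, the map $s\mapsto u(\Psi(s,\cdot))$ is smooth with values in $\cS$. By Proposition~\ref{prop:group}(c), its derivative in $s_i$ is $(Zu)\circ\Psi$, for a field $Z\in\cV_c(U)$ that depends only on $s$ and $i$. Since $Z=\sum_j(Zf_j)\partial_j$,
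\[
d_s(u\circ\Psi)=\sum_j\big((\partial_ju)\circ\Psi\big)\,d_s(f_j\circ\Psi).
\]
The differential $d_s(F\circ\Psi)$ is invertible at $(0,x_0)$. We apply the inverse function theorem with $x$ as a continuous parameter. It gives a ball $B$ centered at $y_0$, a compact set $K\subset U$, and, for each $x$ near $x_0$, a leaf $B\to K$ passing through $x$.

\emph{Step 2: two leaves over $B$ that meet are equal.} Let $\sigma(y)=x$, and let $Y$ be complete. Solve $\dot y_j=(Yf_j)(\sigma(y))$ in $B$. By \eqref{leaf} and Proposition~\ref{prop:group}(b), the image of the solution under $\sigma$ is the trajectory of $x$ under the flow of $Y$. Now form $\Psi$ with $m$ complete fields that are independent at $x$. It follows that every leaf through $x$ contains $\Psi(s,x)$ for all small $s$. The images of these points under $F$ fill a neighborhood of $y$. So the set on which two leaves agree is open. It is also closed.

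\emph{Step 3: every leaf has a definite mass.} Let $B'\subset B$ be a closed ball with center $y_0$ and radius $\delta$. Let $\sigma:B\to K$ be a leaf, and let $u$ be a cutoff equal to $1$ on $\sigma(B')$. By \eqref{form} and \eqref{leaf}, the function $v(t,y)=(P_tu)(\sigma(y))\ge0$ satisfies
\[
\partial_tv=\sum_{i,j}(g^{ij}\circ\sigma)\,v_{y_iy_j}+\sum_j(b^j\circ\sigma)\,v_{y_j},\qquad v(0,\cdot)=1\text{ on }B'.
\]
The coefficients are bounded independently of $\sigma$. So $1-|y-y_0|^2/\delta^2-Mt$ is a strict subsolution for some $M\ge1$ independent of $\sigma$, and it is at most $v$ on the parabolic boundary. The weak maximum principle, which needs only semidefiniteness, gives, for $t_0=1/(2M)$,
\[
1/2\le v(t_0,y_0)\le\|P_{t_0}u\|_\infty\le c\|u\|_2.
\]
Taking the infimum over $u$, we find $\mu(\sigma(B'))\ge c_1>0$.

\emph{Step 4: charts.} Since $\mu(K)<\infty$, Steps 2 and 3 show that there are only finitely many leaves $B\to K$. The sets $\sigma(B')$ are compact and disjoint, and by Step 1 they cover a neighborhood of $x_0$. So the one containing $x_0$ is a neighborhood of $x_0$. Thus $F$ is a homeomorphism from a neighborhood of $x_0$ onto an open subset of $\RR^m$.

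In this chart all elements of $\cS$ are smooth, and $\partial_j=\partial/\partial y_j$. The coordinate functions belong to $\cS$, so any two such charts are smoothly compatible. Composition and cutoffs give $C_c^\infty(\Omega)\subset\cS$. This proves (a).

By Lemma~\ref{lem:rank}, $\mu$ has a smooth density $w$ in the chart. The formula for $\partial_j^*$ says that $\partial w/\partial y_j=(\dv\partial_j)\,w$. So $w$ is either positive or identically zero on each coordinate ball, and the second case is excluded because $\mu$ has full support. This proves (b). Part (c) follows from \eqref{form} and the definition of $m$. \qed

\bigskip
\noindent\textsc{Proof of Theorem~\ref{th:ell}.}
Suppose that $r<m$ on a component of $\Omega$. We transfer the product property to a Laplacian with a constant magnetic field, and show that it fails there.

\emph{Step 1: normalization.} Locally, choose $h=(h_1,\dots,h_r)$ such that $\gamma=(\Gamma(h_j,h_k))$ is invertible, and put $Z_j=\sum_k(\gamma^{-1})_{jk}\nabla h_k$. Then $Z_jh_k=\delta_{jk}$ and $L=\sum_{j,k}Z_j^*\gamma_{jk}Z_k$. Since $r<m$, the $Z_j$ do not all commute. So there are a point $x_0$ and a smooth real function $f$ such that the matrix $B=(Z_jZ_kf(x_0))$ is not symmetric.

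After a linear change of $h$, we may assume that $\gamma(x_0)=I$ and that $B-B^T$ is block diagonal, with a non-zero $2\times2$ block in the first position. Adding a multiple of $|h|^2$ to $f$ adds a multiple of $I$ to $B$, so we may assume $B$ invertible. Adding a linear function of $h$, we arrange that $y=(Z_1f,\dots,Z_rf)$ vanishes at $x_0$. The map $y$ is a submersion near $x_0$.

\emph{Step 2: the model.} On $L^2(\RR^r)$, with variable $z$, let
\[
\pi_j=z_j-i\sum_kB_{jk}\frac\partial{\partial z_k},\qquad L_0=\sum_j\pi_j^2.
\]
Then $[\pi_j,\pi_k]=i(B_{kj}-B_{jk})$. The quadratic operator $L_0$ is essentially self-adjoint on the Schwartz space, and $e^{isL_0}$ acts continuously on that space.

Choose $a_\ell\in C_c^\infty(\Omega)$ with supports shrinking to $x_0$, such that the image of $a_\ell^2\mu$ under $y$ has density $1$ at the origin. For a Schwartz function $\zeta$ put
\[
T\zeta=n^{r/2}a_\ell\,e^{in^2f}\zeta(ny).
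\]
For fixed $\ell$ we have $\|T\zeta\|_2^2=\|\zeta\|_2^2+O(1/n)$ and, in $L^2(\mu)$,
\[
n^{-1}Z_jT\zeta=T(iz_j\zeta)+\sum_k(Z_jy_k)\,T(\partial\zeta/\partial z_k)+O(1/n).
\]
Differentiate once more, and replace $Z_jy_k$ and $\gamma$ by their values at $x_0$. If $n=n_\ell$ tends to infinity fast enough, the resulting operators $T_\ell$ satisfy
\[
\|T_\ell\zeta\|_2\to\|\zeta\|_2,\qquad\|n_\ell^{-2}LT_\ell\zeta-T_\ell L_0\zeta\|_2\le\epsilon_\ell\,p(\zeta),
\]
where $\epsilon_\ell\to0$ and $p$ is a fixed Schwartz seminorm. By Duhamel's formula,
\[
\langle e^{isL/n_\ell^2}T_\ell\zeta,T_\ell\zeta\rangle\to\langle e^{isL_0}\zeta,\zeta\rangle,\qquad s\in\RR.
\]
Hence the spectral measure of $T_\ell\zeta$ for $L/n_\ell^2$ converges weakly to that of $\zeta$ for $L_0$.

\emph{Step 3: the product property in the model.} Let $\eta\in\RR^r$ solve $B\eta=(1,0,\dots,0)^T$. Take $\theta\in C_c^\infty(\Omega)$ equal to $\eta\cdot y$ near $x_0$, and a cutoff $\chi$ equal to $1$ near $x_0$. Fix $R$ with $R^2\ge1+2\|\Gamma(\theta)\|_\infty$. Lemma~\ref{lem:wkb} and \eqref{nik} show that $(1-S_{Rn})(\chi e^{in\theta})\to0$ uniformly. So \eqref{prod} implies, for $u$ in a bounded subset of $L^2$,
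\[
\|(1-S_{ARn})(\chi e^{in\theta}u)\|_2\le\|(1-S_{Rn})u\|_2+o(1).
\]
For large $\ell$, $\chi e^{in_\ell\theta}T_\ell\zeta=T_\ell(e^{i\eta\cdot z}\zeta)$. Passing to the limit, we get
\begin{equation}\label{model}
\|1_{(A^2R^2,\infty)}(L_0)(e^{i\eta\cdot z}\zeta)\|_2\le\|1_{[R^2,\infty)}(L_0)\zeta\|_2.
\end{equation}
By density this holds for all $\zeta\in L^2(\RR^r)$, and it holds for all large $R$.

\emph{Step 4: the contradiction.} The operator $H=\pi_1^2+\pi_2^2$ is a harmonic oscillator, with multiplicity, and it commutes strongly with $L'=\sum_{j>2}\pi_j^2\ge0$. Its lowering operator is $b=\pi_1\pm i\pi_2$, for a suitable sign. Take $\zeta\ne0$ in the lowest eigenspace of $H$ and in a bounded spectral subspace of $L'$. Then $b\zeta=0$, and the right side of \eqref{model} vanishes for large $R$.

So $\zeta'=e^{i\eta\cdot z}\zeta$ has bounded spectrum for $L_0=H+L'$. It therefore lies in a finite sum of eigenspaces of $H$, on which $b$ is nilpotent. But $e^{-i\eta\cdot z}\pi_je^{i\eta\cdot z}=\pi_j+\delta_{j1}$, and hence $b\zeta'=\zeta'$. This is impossible. Thus $r=m$, and $(g^{ij})$ in \eqref{form} is the inverse of the required metric. \qed

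\bigskip
\noindent\textsc{Proof of Theorem~\ref{th:data}.}
By Proposition~\ref{prop:diff}, Theorems~\ref{th:rec} and~\ref{th:ell} apply.

\emph{Step 1: the dimension.} Let $x\in\Omega$ and $m=m(x)$. Interior elliptic estimates and the Gagliardo--Nirenberg inequality give, for $4k>m$ and $t\le1$,
\[
|P_tu(x)|\le c\|P_tu\|_2^{1-m/4k}\|P_tu\|_{(2k)}^{m/4k}\le ct^{-m/4}\|u\|_2.
\]
So $K_{2t}(x,x)\le ct^{-m/2}$, and \eqref{lower} forces $m\ge q$. Thus $r=m=q$ on $\Omega$. Conversely, if $r(x)=q$, then $r=m=q$ near $x$, by semicontinuity and Lemma~\ref{lem:rank}. Hence $\Omega=\{r=q\}$.

From now on we use the metric $d$ of Proposition~\ref{prop:metric}, for which \eqref{lower} and \eqref{loc} also hold. We will show that $\XX\setminus\Omega$ is \emph{porous}: each ball of radius $R\le1$ contains a ball of radius $cR$ that lies in $\Omega$. In a space where $\mu(\BB(x,R))$ is comparable to $R^q$, a porous set is null and has Hausdorff dimension less than $q$ \cite[Lemma~3.12]{BHR}. Since $\rho\le d$, this will complete the proof.

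Suppose that porosity fails. Then there are balls $\BB(x_j,1/n_j)$ containing no ball of radius $1/(jn_j)$ that lies in $\Omega$. Since $\XX$ is compact and $\Omega$ is open and dense, $n_j\to\infty$.

\emph{Step 2: a tangent space.} By Gromov's compactness theorem \cite[Chapter~11]{HKST}, a subsequence of $(\XX,n_jd,n_j^q\mu,x_j)$ converges in the pointed measured Gromov--Hausdorff sense. The limit $(\YY,d,\nu,y_0)$ is a proper space in which $\nu(\BB(y,R))$ is comparable to $R^q$.

For even $H\in C_c^\infty(\RR)$, the kernels $n_j^{-q}\Phi_{n_j}(H;\cdot,\cdot)$ are uniformly Lipschitz and uniformly rapidly decreasing in the rescaled metrics, by \eqref{bern} and \eqref{loc}. For $H$ supported in a fixed interval, their uniform norms are at most $c\|H\|_\infty$. Along a further subsequence they therefore converge locally uniformly, for all such $H$, to symmetric kernels $K_H$ on $\YY$.

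The uniform decay allows us to pass to the limit in integrals. So the corresponding operators satisfy $K_{HH'}=K_HK_{H'}$ and $\|K_H\|\le\|H\|_\infty$, and $K_H$ has integral $H(0)$. If $H(0)=1$ and $f\in C_c(\YY)$, then \eqref{loc} shows that $K_{H(\cdot/\lambda)}f\to f$, uniformly and in $L^2$, as $\lambda\to\infty$. It follows that $K_H=H(\sqrt{L_\YY})$ for a self-adjoint operator $L_\YY\ge0$, and that $(\YY,\nu,L_\YY)$ is a spectral space of exponent $q$.

The bound $\sum_{\lambda_k<n}\phi_k^2\le cn^q$ controls the spectral tails of the rescaled heat kernels uniformly. So they converge to the heat kernel of $L_\YY$. The latter is consequently Markov, and satisfies the diagonal lower bound in \eqref{lower}.

\emph{Step 3: products on the tangent space.} Say that a sequence $u_j\in\cS$ has \emph{type $\lambda$} and limit $u$ if:
\begin{itemize}
\item $\|(1-S_{\lambda n_j})u_j\|_{(k)}=O(n_j^{-s})$ for all $k,s$;
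\item $|u_j(x)|\le c(s)(1+n_jd(x,x_j))^{-s}$ for all $s$;
\item $u_j$ converges locally uniformly to the function $u$ on $\YY$.
\end{itemize}
Take $G$ even and smooth, equal to $1$ on $[-\lambda,\lambda]$ and supported in $(-2\lambda,2\lambda)$. Applying the kernels for $G(t)$ and $t^2G(t)$ to $u_j$, we see that $u\in\Pi_{2\lambda}(\YY)$, and that $n_j^{-2}Lu_j$ has type $\lambda$ and limit $L_\YY u$. By \eqref{prod}, used at all scales above $\lambda n_j$, the product of two sequences of type $\lambda$ has type $A\lambda$.

Each function $K_H(\cdot,y)$ with $\supp H\subset(-\lambda,\lambda)$ is the limit of a sequence of type $\lambda$. The span $\mathcal D_\lambda$ of these functions is dense in $\Pi_\lambda(\YY)$, in $L^2$ and hence uniformly. Therefore
\[
\Pi_\lambda(\YY)\cdot\Pi_\lambda(\YY)\subset\Pi_{2A\lambda}(\YY).
\]
So $\YY$ has the product property, and $\cS(\YY)$ is an algebra by Lemma~\ref{lem:alg}. For sequences as above, $n_j^{-2}\Gamma(u_j,v_j)$ has limit $\Gamma_\YY(u,v)$. The Leibniz rule thus holds on $\mathcal D=\bigcup_\lambda\mathcal D_\lambda$, and by density on all smooth vectors of $L_\YY$. Hence $\YY$ is a multiplicative diffusion space with the product property.

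\emph{Step 4: the contradiction.} Theorems~\ref{th:rec} and~\ref{th:ell} and the argument of Step 1 apply to $\YY$. So $r=q$ on a dense subset of $\YY$. By the density of $\mathcal D$, there are $u^1,\dots,u^q\in\mathcal D$ and a ball inside $\BB(y_0,1/2)$ on which $\det(\Gamma_\YY(u^a,u^b))\ge c>0$. For the approximating sequences and all large $j$, it follows that $\det(\Gamma(u_j^a,u_j^b))>0$ on a ball of radius $c_1/n_j$ inside $\BB(x_j,1/n_j)$. That ball lies in $\{r=q\}=\Omega$, contrary to the choice of $x_j$ and $n_j$. \qed

\bigskip
\noindent\textsc{Proof of Corollary~\ref{cor}.}
If $r$ and $m$ are constant, then $\Omega=\XX$, and Theorem~\ref{th:rec} applies. If the product property holds and $r$ is constant, then $m=r$ on the dense set $\Omega$, by Theorem~\ref{th:ell}. Lower semicontinuity gives $m=r$ everywhere, so again $\Omega=\XX$.

Conversely, for a sub-Laplacian on a closed manifold, H\"ormander's subelliptic estimate \cite{Ho} gives $\cS=C^\infty(\XX)$. The conditions of Definition~\ref{def:diff} and the constancy of $r$ and $m$ follow. The product property in the Riemannian case is verified in the appendix. \qed

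\appendix
\section{The product property on weighted manifolds}

For the Laplace--Beltrami operator this is known; see \cite{BGT,Wy}. We include a proof that allows a smooth density.

Let $\XX$ be a closed weighted Riemannian manifold of dimension $q$. Write $1=\sum_i\chi_i^2$, a finite sum, with each $\chi_i$ smooth and supported inside a coordinate cube of side $2\pi$. Let $\tilde\chi_i$ be a cutoff in the same cube, equal to $1$ on $\supp\chi_i$. Let $P,Q\in\Pi_n$ have norm $1$ in $L^2$.

The Fourier coefficient of $\chi_iP$ at $\xi\in\mathbb Z^q$ has the form $\langle P,a_ie^{i\xi\cdot y}\rangle$, with a fixed smooth $a_i$. By ellipticity, $\Gamma(\xi\cdot y)$ is comparable to $|\xi|^2$. Lemma~\ref{lem:wkb} shows that this coefficient is $O(|\xi|^{-s})$ for every $s$ when $|\xi|\ge cn$. The same holds for $Q$.

So, up to a uniform error $O(n^{-s})$, the function $\chi_i^2PQ$ is a combination of the functions $\tilde\chi_ie^{i\xi\cdot y}$, $|\xi|\le2cn$, with polynomially bounded coefficients. By Lemma~\ref{lem:wkb} again, each of these is within $O(n^{-s})$ of $\Pi_{An}$ in $L^2$, if $A$ is a large enough constant. Summing over $i$ gives \eqref{prod}.

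\end{document}
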